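\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gs}{G_{\square}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\COT}{C_{\mathrm{OT}}}

\begin{document}

\title{Biclique Information and the Oblivious Transfer Cost\\ of Secure Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a single-letter converse for secure two-party sampling of one finite source from another. It holds for semi-honest parties with statistical security, any number of rounds, and amortization over many samples. The converse uses a new quantity, the biclique information, which is the value of a convex program and coincides with analytic rank on bilinear sources. It implies that sharing the product of two elements of $\F_{2^k}$ costs at least $2.409(k-1)$ bit oblivious transfers (OTs) per product. For $k\ge6$ this is more than the combined length of the two inputs. The published bounds give $k$, and we show that the region of tension cannot give more than $1.71k$. The converse is also tight in this new range: for a bilinear map on $k$-bit vectors that is a sum of $r\le 2.409k-\omega(1)$ random rank-one terms, the amortized cost is $r-o(1)$ OTs with high probability. Finally, for sufficiently small error, one multiplication in $\F_4$ takes exactly $3$ OTs and one in $\F_8$ takes exactly $6$.
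\end{abstract}

\section{Introduction}

In secure two-party sampling, Alice and Bob observe the components of a pair of discrete memoryless sources (2-DMS) $(X,Y)$, called the setup. They talk over a noiseless channel and produce samples of a target 2-DMS $(A,B)$. Neither may learn more about the other's output than their own output reveals. The standard setup is bit oblivious transfer (OT), from which every target can be sampled~\cite{kilian}. The number of OTs needed is a basic measure of the cryptographic complexity of the target.

The classical lower bounds on this number~\cite{dodis,wolf08,winkler} are at most $\max\{H(A|B),H(B|A),I(A;B)\}$. Prabhakaran and Prabhakaran~\cite{pp} strengthened them using the region of tension, which Li and El Gamal~\cite{li} showed to be determined by the mutual information region
\[
\mathscr I_{XY}=\big\{(I(X;U),\,I(Y;U),\,I(X,Y;U)):\ p_{U|XY}\big\}.
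\]
All these bounds study the source by attaching one auxiliary random variable to it. For multiplication of two $k$-bit field elements with a secret-shared result, also known as oblivious linear evaluation, the published bound is $k$ OTs~\cite{winkler}. To our knowledge, no bound above $2k$ was known for statistically secure protocols for any function with two $k$-bit inputs and a $k$-bit shared output.

Here we study the source through several overlapping copies of itself. An \emph{$(s,t)$-coupling} of $(X,Y)$ is a tuple $(X_1,\ldots,X_s,Y_1,\ldots,Y_t)$ in which every pair $(X_i,Y_j)$ has the pmf $p_{XY}$. Let $H_{s,t}(X;Y)$ be the largest entropy of such a tuple. We define the \emph{biclique information} as
\begin{equation}\label{eq:def}
G_{s,t}(X;Y)=H(X,Y)+(s-1)H(X|Y)+(t-1)H(Y|X)-H_{s,t}(X;Y),
\end{equation}
and write $\Gs=G_{2,2}$. Our main result is that no protocol secure against semi-honest parties can increase $G_{s,t}$, apart from a term that vanishes with the error.

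For the source associated with a bilinear map $\beta$, we find that $\Gs=-\log\mathsf P\{\beta(u,v)=0\}$ for uniform $u,v$. This is $\log(4/3)$ for bit OT and more than $k-1$ for multiplication in $\F_{2^k}$. Multiplication therefore costs at least $\kappa(k-1)$ OTs per product, where
\[
\kappa=\frac1{\log(4/3)}=2.4094\ldots.
\]
The converse also determines costs that lie beyond the reach of the region of tension. For a random bilinear map on $\F_2^k$ with $r\le\kappa k-\omega(1)$ rank-one terms, the protocol that spends one OT per term is, with high probability, optimal to within $o(1)$ OTs per sample. Neither interaction, nonlinear processing nor amortization improves on it. For large fields we do not determine the cost of multiplication. It is $O(k)$ for $\F_{2^k}$ by~\cite{chudnovsky}.

The closest earlier result is that of Bhrushundi, Harsha, Hatami, Kopparty and Kumar~\cite{bhhkk}. They proved that tensor rank over $\F_2$ is at least $\kappa$ times the analytic rank of Gowers and Wolf~\cite{gowers}; see also~\cite{lovett}. For field multiplication, coding arguments give the larger rank bound $(3.52-o(1))k$~\cite{brown,bhhkk}. Rank bounds apply only to protocols built from bilinear algorithms, whereas our converse applies to all protocols and all finite sources. Much larger bounds hold for deterministic protocols, but they fail when the parties may randomize~\cite{beimel04}. Obstacles to superlinear bounds for general protocols are discussed in~\cite{bikk}.

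Our proofs use conditionally independent copies, as in non-Shannon inequalities~\cite{zhang}, entropy proofs of graph homomorphism inequalities~\cite{kopparty}, and the entropic Balog--Szemer\'edi--Gowers lemma~\cite{tao}. The absence of 4-cycles was used in~\cite{chernov} to rule out the extraction of common information, and~\cite{matveev} is a recent study of the extensions of a pair by one auxiliary variable.

Section~\ref{sec:converse} proves the converse and relates $G_{s,t}$ to $\mathscr I_{XY}$. Section~\ref{sec:bilinear} evaluates it on bilinear sources and gives the cases in which it is tight. Section~\ref{sec:tension} shows that the region of tension cannot yield our bounds for large $k$.

\subsection{Notation}
All random variables have finite alphabets, and logarithms are binary. We write $X_i^j=(X_i,\ldots,X_j)$ and $X^j=X_1^j$. The binary entropy function is $h$ and the total variation distance is $d_{\mathrm{TV}}$. If two pmfs of $(Z,W)$ are within distance $\epsilon\le1/2$, then their values of $H(Z|W)$ differ by at most
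\begin{equation}\label{eq:cont}
\epsilon\log|\mathcal Z|+h(\epsilon);
\end{equation}
see~\cite[Lemma 1]{winkler}. For a target $(A,B)$ we put $\lambda=\log(|\mathcal A||\mathcal B|)$.

\section{A converse for secure sampling and the biclique information}\label{sec:converse}

In a protocol, Alice starts with $X^n$ and Bob with $Y^n$, and each has independent private randomness. They exchange finitely many messages. The \emph{view} of a party consists of its samples, its randomness and the messages received so far, and each message is a function of the sender's view. From their final views $V_A$ and $V_B$, the parties compute outputs $\hat A\in\mathcal A^m$ and $\hat B\in\mathcal B^m$. We call this an \emph{$(n,m,\epsilon)$ protocol} if
\begin{equation}\label{eq:secure}
d_{\mathrm{TV}}\big(p_{\hat A\hat B},\,p_{AB}^{\otimes m}\big)\le\epsilon,\qquad
I(\hat A;V_B|\hat B)\le m\epsilon,\qquad I(\hat B;V_A|\hat A)\le m\epsilon.
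\end{equation}
The \emph{amortized cost} of the target is
\[
C=\lim_{\epsilon\to0}\ \inf\{n/m:\ \text{an $(n,m,\epsilon)$ protocol exists}\}.
\]
The usual simulation-based definition of semi-honest security with error $\epsilon_0\le1/2$ implies~\eqref{eq:secure} with $\epsilon=2\epsilon_0\lambda+2h(\epsilon_0)$, by~\eqref{eq:cont}. Lower bounds on $C$ therefore hold under that definition too. Public randomness is covered because it can be sent as a message.

\begin{thm}\label{thm:main}
Let $s,t\ge2$ and $0\le\epsilon\le1/2$. Every $(n,m,\epsilon)$ protocol with setup $(X,Y)$ and target $(A,B)$ satisfies
\[
n\,G_{s,t}(X;Y)\ \ge\ m\big(G_{s,t}(A;B)-\delta(\epsilon)\big),
\]
where the function $\delta$ depends only on $s$, $t$ and $p_{AB}$, and $\delta(\epsilon)\to\delta(0)=0$ as $\epsilon\to0$. In particular, if $G_{s,t}(X;Y)>0$, then
\[
C\ \ge\ \frac{G_{s,t}(A;B)}{G_{s,t}(X;Y)}.
\]
\end{thm}

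The $(s,t)$-couplings of a source form a polytope. It is nonempty, since we may take all $X_i$ equal and all $Y_j$ equal. Hence the maximum defining $H_{s,t}$ is attained.

\begin{IEEEproof}
Write $L(X;Y)$ for the sum of the first three terms in~\eqref{eq:def}, so that $G_{s,t}=L-H_{s,t}$. We follow $G_{s,t}$ of the pair of views through the protocol. In the second and third steps, $(X,Y)$ denotes an arbitrary pair.
\smallskip

\noindent\emph{Initial views.} Suppose that a source consists of several component pairs. A coupling of the source restricts to a coupling of each component. By subadditivity of entropy,
\begin{equation}\label{eq:sub}
H_{s,t}(X,X';Y,Y')\le H_{s,t}(X;Y)+H_{s,t}(X';Y')
\end{equation}
for every joint pmf. If the pairs $(X,Y)$ and $(X',Y')$ are independent, the product of optimal couplings attains equality. Thus $G_{s,t}$ is additive over independent pairs. It vanishes on the pair of private random variables, as is seen by taking all $s+t$ copies independent. Its value on the initial views is therefore $nG_{s,t}(X;Y)$.
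\smallskip

\noindent\emph{Messages.} We claim that for every function $f$,
\begin{equation}\label{eq:msg}
G_{s,t}\big(X;\,Y,f(X)\big)\le G_{s,t}(X;Y).
\end{equation}
Let $(X^s,Y^t)$ be an optimal coupling of $(X,Y)$, indexed so that $H(X_i|Y^t)$ is largest for $i=1$. Then
\[
H_{s,t}(X;Y)\le H(Y^t)+sH(X_1|Y^t).
\]
Put $M=f(X_1)$. Given $(Y^t,M)$, draw $\tilde X_1,\ldots,\tilde X_s$ independently from $p_{X_1|Y^t,M}$. Each $(\tilde X_i,Y^t,M)$ has the same pmf as $(X_1,Y^t,M)$. Hence $\tilde X_1,\ldots,\tilde X_s$ and $(Y_1,M),\ldots,(Y_t,M)$ form a coupling of the pair $(X,(Y,f(X)))$. Its entropy is
\begin{align*}
H(Y^t,M)+sH(X_1|Y^t,M)&=H(Y^t)+sH(X_1|Y^t)-(s-1)H(M|Y^t)\\
&\ge H_{s,t}(X;Y)-(s-1)H(f(X)|Y),
\end{align*}
where we used $H(M|Y^t)\le H(M|Y_1)$. On the other hand, giving $f(X)$ to Bob leaves $H(X,Y)$ and $H(Y|X)$ unchanged, so
\[
L\big(X;Y,f(X)\big)=L(X;Y)-(s-1)H(f(X)|Y).
\]
Subtracting proves~\eqref{eq:msg}. The same holds for Bob's messages because $G_{s,t}(X;Y)=G_{t,s}(Y;X)$. Applying this to each message in turn gives
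\begin{equation}\label{eq:views}
G_{s,t}(V_A;V_B)\le nG_{s,t}(X;Y).
\end{equation}

\noindent\emph{Outputs.} For any coupling of a pair $(X,Y)$, the chain rule in the order $X_1,Y_1,\ldots,Y_t,X_2,\ldots,X_s$ gives
\begin{equation}\label{eq:deficit}
L(X;Y)-H(X^s,Y^t)=\sum_{j=2}^tI(Y_j;Y^{j-1}|X_1)+\sum_{i=2}^sI(X_i;X^{i-1},Y_2^t|Y_1).
\end{equation}
Now let $(X^s,Y^t)$ be an optimal coupling of $(V_A,V_B)$. Applying the output functions to every copy yields a coupling $(\hat A_1,\ldots,\hat A_s,\hat B_1,\ldots,\hat B_t)$ of $(\hat A,\hat B)$. Since $\hat B_1$ is a function of $Y_1$,
\begin{align*}
I(\hat A_i;\hat A^{i-1},\hat B_2^t|\hat B_1)
&\le I(\hat A_i;Y_1|\hat B_1)+I(\hat A_i;\hat A^{i-1},\hat B_2^t|Y_1)\\
&\le m\epsilon+I(X_i;X^{i-1},Y_2^t|Y_1).
\end{align*}
The second line uses~\eqref{eq:secure}, which applies because $(X_i,Y_1)$ has the pmf of $(V_A,V_B)$. In the same way, $I(\hat B_j;\hat B^{j-1}|\hat A_1)\le m\epsilon+I(Y_j;Y^{j-1}|X_1)$. Using~\eqref{eq:deficit} for both couplings, we obtain
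\begin{equation}\label{eq:out}
G_{s,t}(\hat A;\hat B)\le G_{s,t}(V_A;V_B)+(s+t-2)m\epsilon.
\end{equation}

\noindent\emph{Single-letterization.} Regard $H_{s,t}$ as a function of a pmf on $\mathcal A\times\mathcal B$, and let
\[
\mu(\epsilon)=\sup\{H_{s,t}(q):\ d_{\mathrm{TV}}(q,p_{AB})\le\epsilon\}-H_{s,t}(p_{AB}).
\]
If a sequence of pmfs converges to $p_{AB}$, then every limit point of their optimal couplings is a coupling of $p_{AB}$. Compactness and continuity of entropy thus give $\mu(\epsilon)\to\mu(0)=0$. Each of the $m$ coordinate pairs of $(\hat A,\hat B)$ is within distance $\epsilon$ of $p_{AB}$, so~\eqref{eq:sub} implies
\[
H_{s,t}(\hat A;\hat B)\le m\big(H_{s,t}(A;B)+\mu(\epsilon)\big).
\]
Next, $L(A;B)=(s+t-1)H(A,B)-(t-1)H(A)-(s-1)H(B)$. By~\eqref{eq:cont},
\[
L(\hat A;\hat B)\ge mL(A;B)-m(2s+2t-3)(\epsilon\lambda+h(\epsilon)).
\]
Together with~\eqref{eq:views} and~\eqref{eq:out}, these bounds prove the theorem with
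\begin{equation}\label{eq:delta}
\delta(\epsilon)=(s+t-2)\epsilon+\mu(\epsilon)+(2s+2t-3)(\epsilon\lambda+h(\epsilon)).
\end{equation}
\end{IEEEproof}

The biclique information is closely related to the mutual information region. Define
\begin{align*}
\tau(X;Y)&=\min_{p_{U|XY}}\big(I(X;U|Y)+I(Y;U|X)+I(X;Y|U)\big)\\
&=I(X;Y)-\max\{2v_X+2v_Y-3v_{XY}:\ (v_X,v_Y,v_{XY})\in\mathscr I_{XY}\},
\end{align*}
and let $J(X;Y)=\min_{X-U-Y}I(X,Y;U)$ be Wyner's common information~\cite{wyner}.

\begin{prop}\label{prop:props}
The following hold for every 2-DMS $(X,Y)$.
\begin{enumerate}
\item Bounds. For every $p_{U|XY}$,
\[
0\le G_{s,t}(X;Y)\le(s-1)I(X;U|Y)+(t-1)I(Y;U|X)+(s-1)(t-1)I(X;Y|U).
\]
\item Approximation of $\tau$. We have $\Gs(X;Y)\le\tau(X;Y)\le3\Gs(X;Y)$.
\item Condition for zero. $\Gs(X;Y)=0$ if and only if $X$ and $Y$ are conditionally independent given a common function of $X$ and of $Y$.
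\item Large bicliques. As $s\to\infty$, $G_{s,s}(X;Y)/(s-1)\to J(X;Y)-I(X;Y)$.
\end{enumerate}
\end{prop}
See Appendix~\ref{app:props} for the proof. Computing $\Gs$ amounts to maximizing entropy over a polytope with $|\mathcal X|^2|\mathcal Y|^2$ variables. Wyner's common information, at the other end of the family, is NP-hard to compute~\cite{bruno}.

\section{The Oblivious Transfer Cost of Bilinear Sources}\label{sec:bilinear}

Let $\beta:\mathbb G_1\times\mathbb G_2\to\mathbb G_3$ be a map between finite abelian groups that is additive in each argument. Its \emph{bilinear source} is
\[
A=(u,z),\qquad B=(v,\,z+\beta(u,v)),
\]
where $u,v,z$ are independent and uniform. For this source,
\[
H(A|B)=\log|\mathbb G_1|,\qquad H(B|A)=\log|\mathbb G_2|,\qquad I(A;B)=\log|\mathbb G_3|.
\]
A secure protocol that computes uniform additive shares of $\beta(u,v)$ samples this source when run on uniform inputs. Lower bounds for sampling are thus also lower bounds for computing. We put $\bias(\beta)=\mathsf P\{\beta(u,v)=0\}$. For vector spaces over $\F_2$, $-\log\bias(\beta)$ is the analytic rank of $\beta$.

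The \emph{OT source} is the bilinear source of multiplication in $\F_2$: Alice knows the two bits $z$ and $z+u$, and Bob learns the one selected by $v$. One sample of it can replace one call to an ideal bit OT, in either direction and with chosen inputs~\cite{beaver95,wolf06}. We write $\COT(\beta)$ for the amortized cost of the source of $\beta$ with this setup.

\begin{thm}\label{thm:bilinear}
Let $(A,B)$ be the bilinear source of $\beta$. Then
\[
\Gs(A;B)=-\log\bias(\beta).
\]
For this target, $s=t=2$ and $\epsilon\le1/8$, Theorem~\ref{thm:main} holds with $\delta(\epsilon)=13\epsilon\lambda+10h(\epsilon)$. In particular,
\[
\COT(\beta)\ \ge\ \kappa\log\frac1{\bias(\beta)}.
\]
\end{thm}

\begin{IEEEproof}
Call $(a_1,a_2,b_1,b_2)$ a \emph{box} if all four pairs $(a_i,b_j)$ lie in the support of $p_{AB}$. With $a_i=(u_i,z_i)$ and $b_j=(v_j,z'_j)$, this means that $z'_j-z_i=\beta(u_i,v_j)$ for all $i,j$. Fix $(a_1,b_1)$ in the support and choose $u_2,v_2$. Two of the remaining three equations determine $z_2$ and $z_2'$. The last one then holds if and only if
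\[
\beta(u_1-u_2,\,v_1-v_2)=0.
\]
Every pair in the support therefore occurs as $(a_1,b_1)$ in exactly $|\mathbb G_1||\mathbb G_2|\bias(\beta)$ boxes, and the same is true of the other three positions. So the uniform pmf on the
\[
N=|\mathbb G_1|^2|\mathbb G_2|^2|\mathbb G_3|\bias(\beta)
\]
boxes is a $(2,2)$-coupling. Every coupling is supported on boxes, so $H_{2,2}(A;B)=\log N$. Substituting into~\eqref{eq:def} gives the formula for $\Gs$.

Now let $q$ be within distance $\epsilon\le1/8$ of $p_{AB}$. A coupling of $q$ fails to be a box with probability at most $4\epsilon$. Conditioning on this event bounds its entropy by $\log N+h(4\epsilon)+8\epsilon\lambda$. Hence $\mu(\epsilon)\le4h(\epsilon)+8\epsilon\lambda$. Since $2\epsilon\le h(\epsilon)$, the expression~\eqref{eq:delta} is at most $13\epsilon\lambda+10h(\epsilon)$. The last claim follows because multiplication in $\F_2$ has bias $3/4$.
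\end{IEEEproof}

Upper bounds come from a standard masking protocol~\cite{beaver91}, which is given in Appendix~\ref{app:protocol}.

\begin{prop}\label{prop:protocol}
Let $\beta_0$ be a bilinear map over a finite field, and let
\begin{equation}\label{eq:decomp}
\beta(u,v)=\sum_{i=1}^rR_i\,\beta_0(P_iu,\,Q_iv)
\end{equation}
for some matrices $P_i,Q_i,R_i$. Then there is an $(r,1,0)$ protocol whose setup is the source of $\beta_0$ and whose target is the source of $\beta$. In particular, over $\F_2$, $\COT(\beta)$ is at most the tensor rank of $\beta$.
\end{prop}

We now apply these results to several standard sources. Table~\ref{table} collects the main bounds on OT cost.
\smallskip

\noindent\textbf{Field multiplication.} In $\F_q$ the bias is $(2q-1)/q^2$. For every prime power $q$,
\[
\COT\ \ge\ \kappa\log\frac{q^2}{2q-1}\ >\ 2.409\,(\log q-1).
\]
For $q=2^k$ and $k\ge6$, this exceeds $2k$.
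\smallskip

\noindent\textbf{The fields $\F_4$ and $\F_8$.} We have $(4/3)^2<16/7$ and $(4/3)^5<64/15$. By Theorem~\ref{thm:bilinear} with $m=1$, there is an absolute constant $\epsilon_1>0$ such that one multiplication with error at most $\epsilon_1$ needs $3$ OTs in $\F_4$ and $6$ OTs in $\F_8$. Both numbers are attained with zero error by Karatsuba's method. Indeed, write $u,v\in\F_{2^k}$ in a basis over $\F_2$. Their product is a linear function of the $k(k+1)/2$ bits $u_iv_i$ and $(u_i+u_j)(v_i+v_j)$, $i<j$, so Proposition~\ref{prop:protocol} applies.
\smallskip

\noindent\textbf{Multiplication modulo $2^k$.} Given $u$, exactly $\gcd(u,2^k)$ values of $v$ satisfy $uv=0$. The mean of this gcd is $1+k/2$, so
\[
\COT\ge\kappa\big(k-\log(1+k/2)\big).
\]

\noindent\textbf{Matrix multiplication as the setup.} Let $\beta_0$ multiply two $d\times d$ matrices over $\F_q$, and put $\rho=\lfloor d/2\rfloor$. Given the first $\rho$ rows of $u$, fix a $\rho$-dimensional space containing them. The other rows all lie in it with probability $q^{-(d-\rho)^2}$. In that case $uv=0$ with probability at least $q^{-d\rho}$. Hence
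\[
\Gs\le\big((d-\rho)^2+d\rho\big)\log q=\lceil3d^2/4\rceil\log q.
\]
For $q>2$, one sample thus yields at most $\lceil3d^2/4\rceil\log q/(\log q-1)$ multiplications in $\F_q$ in the amortized sense, while the classical bounds allow $d^2$. As $q\to\infty$, this extends the subrank bound of~\cite{kmz} to arbitrary secure protocols.
\smallskip

\noindent\textbf{Erasures as the setup.} Let $X$ be a uniform bit, and let $Y$ be $X$ erased with probability $1/2$. Then $L(X;Y)=7/2$ for $s=t=2$. Draw two uniform erasure indicators that agree with probability $\theta$, and an independent uniform bit $X_1$. These determine $Y_1$ and $Y_2$. Let $X_2$ be a fresh uniform bit if both are erased, and let $X_2=X_1$ otherwise. This coupling has entropy $2+h(\theta)+\theta/2$. Maximizing over $\theta$ gives
\[
\Gs(X;Y)\le\tfrac32-\log(1+\sqrt2)<0.229.
\]
Multiplication in $\F_{2^k}$ therefore costs at least $4.36(k-1)$ samples. For comparison, an OT of $k$-bit strings takes about $2k$ samples~\cite{ahlswede}.

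\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Target & Classical bound & Lower bound on $\COT$ here & Upper bound\\
\hline\hline
Multiplication in $\F_4$ & $2$ & $2.87$ \ ($3$ for one sample) & $3$\\
\hline
Multiplication in $\F_8$ & $3$ & $5.04$ \ ($6$ for one sample) & $6$\\
\hline
Multiplication in $\F_{2^k}$ & $k$ & $2.409(k-1)$ & $O(k)$~\cite{chudnovsky}\\
\hline
Random map on $\F_2^k$ with $r\le\kappa k-\omega(1)$ terms & at most $k$ & $r-o(1)$ with high probability & $r$\\
\hline
\end{tabular}
\smallskip
\caption{Bounds on the number of bit OTs per sample. The bounds for one sample assume sufficiently small error.}
\label{table}
\end{table}

\subsection{Targets for which the converse is tight}

For every bilinear setup, the converse almost meets Proposition~\ref{prop:protocol} on most targets of the form~\eqref{eq:decomp} whose dimension is large enough.

\begin{thm}\label{thm:tight}
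Let $\beta_0$ be a nonzero bilinear map over $\F_q$, and let $g=-\log\bias(\beta_0)$. Define $\beta:\F_q^k\times\F_q^k\to\F_q^k$ by~\eqref{eq:decomp}, with independent uniformly random matrices $P_i,Q_i,R_i$. Suppose that
\[
k\log q\ge rg+\Delta
\]
for some $\Delta>0$. Then, with probability at least $1-3\cdot2^{-\Delta/2}$, the amortized cost $C$ of the source of $\beta$ from the source of $\beta_0$ satisfies
\[
r-\frac{\log e}{g}\,2^{-\Delta/2}\ \le\ C\ \le\ r.
\]
In particular, for a sum of $r\le\kappa(k-\Delta)$ random rank-one terms over $\F_2$, we have $r-3.5\cdot2^{-\Delta/2}\le\COT(\beta)\le r$ with this probability.
\end{thm}

\begin{IEEEproof}
The upper bound is Proposition~\ref{prop:protocol}. Applying Theorem~\ref{thm:bilinear} with $\epsilon=0$ to that protocol gives $\bias(\beta)\ge2^{-rg}$ for every choice of the matrices. The random variable
\[
D=2^{rg}\bias(\beta)-1
\]
is therefore nonnegative.

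Fix nonzero $u$ and $v$. The vectors $P_iu$ and $Q_iv$ are independent and uniform, so the $r$ values $\beta_0(P_iu,Q_iv)$ all vanish with probability $2^{-rg}$. Given that one of them is nonzero, $\beta(u,v)$ is uniform on $\F_q^k$ over the choice of the $R_i$. Uniform $u,v$ include a zero vector with probability at most $2q^{-k}$. Hence
\[
\mathsf E\bias(\beta)\le2^{-rg}+3q^{-k},
\]
which gives $\mathsf ED\le3\cdot2^{-\Delta}$. By Markov's inequality, $D\le2^{-\Delta/2}$ with probability at least $1-3\cdot2^{-\Delta/2}$. On this event, Theorems~\ref{thm:main} and~\ref{thm:bilinear} give
\[
C\ge\frac{rg-\log(1+D)}g\ge r-\frac{\log e}g\,2^{-\Delta/2}.
\]
For the OT source, $g=1/\kappa$ and $(\log e)/g<3.5$.
\end{IEEEproof}

For the OT setup with $\Delta\ge4$, the lower bound exceeds $r-1$. On the same event, a single sample with sufficiently small error then takes exactly $r$ OTs.

\section{Comparison with the Region of Tension}\label{sec:tension}

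The region of tension $\mathfrak T(X;Y)$ is the set of points of $\mathbb R^3$ that dominate
\[
\big(I(Y;U|X),\ I(X;U|Y),\ I(X;Y|U)\big)
\]
coordinatewise for some $p_{U|XY}$. It is convex. The lower bound on the cost given in~\cite[Sec.~V]{pp} is
\[
C_{\mathfrak T}=\inf\{c>0:\ c\,\mathfrak T(X;Y)\subseteq\mathfrak T(A;B)\}.
\]
The next proposition limits this bound for all targets at once.

\begin{prop}\label{prop:tension}
Let the setup be the OT source. If $H(A|B)$, $H(B|A)$ and $I(A;B)$ are all at most $k>0$, then
\[
C_{\mathfrak T}\le\frac k{\log(3/2)}<1.71k.
\]
\end{prop}
See Appendix~\ref{app:tension} for the proof. Theorem~\ref{thm:bilinear} is thus strictly stronger than the tension bound for multiplication in $\F_{2^k}$ whenever $k\ge4$. The tension bound also cannot give the OT costs in Theorem~\ref{thm:tight} for $r\ge1.71k+1$ and $\Delta\ge4$.

The bound from $\Gs$ has a ceiling of its own. Taking $U=A$ in Proposition~\ref{prop:props} gives $\Gs(A;B)\le k$ for these targets, so it never certifies more than $\kappa k$ OTs. Field multiplication comes within $\kappa$ of this ceiling.

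\appendix

\subsection{Proof of Proposition~\ref{prop:props}}\label{app:props}

For an auxiliary variable $U$, write $a=I(X;U|Y)$, $b=I(Y;U|X)$ and $c=I(X;Y|U)$. Then
\begin{equation}\label{eq:abc}
H(X|Y)+H(Y|X)-H(X,Y|U)=a+b-c.
\end{equation}

\begin{enumerate}
\item Nonnegativity follows from~\eqref{eq:deficit}. For the upper bound, draw $(X_1,U)\sim p_{XU}$. Given this pair, draw $Y_1,\ldots,Y_t$ independently from $p_{Y|XU}$. Then draw $X_2,\ldots,X_s$ as conditionally independent copies of $X_1$ given $(Y^t,U)$. The result is an $(s,t)$-coupling, and
\begin{align*}
H(X^s,Y^t)&\ge H(X_1,Y_1)+H(X_2^s,Y_2^t|X_1,Y_1,U)\\
&=H(X,Y)+(t-1)H(Y|X,U)+(s-1)H(X_1|Y^t,U).
\end{align*}
Moreover,
\[
I(X_1;Y_2^t|Y_1,U)=H(Y_2^t|Y_1,U)-(t-1)H(Y|X,U)\le(t-1)c.
\]
Thus $H(X_1|Y^t,U)\ge H(X|Y,U)-(t-1)c$. Substituting into~\eqref{eq:def} proves the claim.

\item The first inequality is part 1 with $s=t=2$. For the second, take an optimal $(2,2)$-coupling and use $U=(X_2,Y_2)$ as an auxiliary variable for $(X_1,Y_1)$. By~\eqref{eq:abc}, $\Gs=a+b-c$. Identity~\eqref{eq:deficit} with $X_1$ and $X_2$ interchanged gives $a=I(X_1;X_2,Y_2|Y_1)\le\Gs$. By symmetry $b\le\Gs$. Hence $a+b+c=2(a+b)-\Gs\le3\Gs$.

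\item By part 2, $\Gs=0$ exactly when the region of tension contains the origin. By~\cite[Theorem 2.1]{pp}, this happens exactly when some $Q$ satisfies $H(Q|X)=H(Q|Y)=I(X;Y|Q)=0$.

\item When $c=0$, we have $a+b=I(X,Y;U)-I(X;Y)$. Part 1 therefore gives $G_{s,s}\le(s-1)(J(X;Y)-I(X;Y))$.

For the other direction, concavity of entropy lets us choose an optimal $(s,s)$-coupling that is invariant under permutations of the $Y_j$. Let $(a_i,b_i,c_i)$ be the triple of the auxiliary variable $U_i=(X^{i-1},Y^{i-1})$ for the pair $(X_i,Y_i)$. The chain rule and~\eqref{eq:abc} give
\[
G_{s,s}=\sum_{i=2}^s(a_i+b_i-c_i).
\]
By invariance, $c_i=I(X_i;Y_s|U_i)$, so
\[
\sum_{i=2}^sc_i\le I(X^s,Y^{s-1};Y_s)\le H(Y).
\]
The set of all triples $(a,b,c)$ is an affine image of $\mathscr I_{XY}$, and hence is compact and convex~\cite[Proposition 2]{li}. It contains the average of these $s-1$ triples. As $s\to\infty$, every limit point of the averages has $c=0$, and so has $a+b\ge J(X;Y)-I(X;Y)$. This proves the claim.
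\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:protocol}}\label{app:protocol}

In the $i$th setup sample, Alice holds $(u_i,z_i)$ and Bob holds $(v_i,z_i+\beta_0(u_i,v_i))$. Alice chooses uniform $u$ and $z$, and Bob chooses a uniform $v$. For each $i$, Alice sends $d_i=P_iu-u_i$ and Bob sends $e_i=Q_iv-v_i$. They compute, respectively,
\[
w_i=z_i-\beta_0(u_i,e_i),\qquad w_i'=z_i+\beta_0(u_i,v_i)+\beta_0(d_i,Q_iv).
\]
By bilinearity, $w_i'-w_i=\beta_0(P_iu,Q_iv)$. Alice sends $z-\sum_iR_iw_i$ and outputs $(u,z)$. Bob adds $\sum_iR_iw'_i$ to this message and outputs $(v,z+\beta(u,v))$.

For fixed $(u,v,z)$, each of the tuples $(u_i,e_i,z_i)_{i\le r}$ and $(d_i,v_i,w_i')_{i\le r}$ is the image of the uniform tuple $(u_i,v_i,z_i)_{i\le r}$ under a permutation of its alphabet. Each is therefore independent of $(u,v,z)$. Alice's view is a function of her output and the first tuple. Bob's view is a function of his output and the second. Hence~\eqref{eq:secure} holds with $\epsilon=0$.

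\subsection{Proof of Proposition~\ref{prop:tension}}\label{app:tension}

We first show that the OT source has $\tau\ge\log(3/2)$. Its support graph is a cycle of length $8$. Let $\pi$ be any pmf on the edges of this cycle, and let $p_i$, $i\in\mathbb Z_4$, be the probabilities of Alice's four values in cyclic order. The inequalities of Jensen and H\"older give
\begin{align*}
3H_\pi(X,Y)-2H_\pi(X)-2H_\pi(Y)&\le3\log\sum_{\text{edges }(x,y)}\pi(x)^{2/3}\pi(y)^{2/3}\\
&\le\log\sum_{i\in\mathbb Z_4}\big(p_i^{2/3}+p_{i+1}^{2/3}\big)^3.
\end{align*}
For $\xi,\eta\ge0$,
\[
4(\xi^6+\eta^6+4\xi^3\eta^3)-3(\xi^2+\eta^2)^3=(\xi-\eta)^4(\xi^2+4\xi\eta+\eta^2)\ge0.
\]
Taking $\xi=p_i^{1/3}$ and $\eta=p_{i+1}^{1/3}$ and summing over $i$, we obtain
\[
\sum_i\big(p_i^{2/3}+p_{i+1}^{2/3}\big)^3\le\frac83\Big(\sum_ip_i^2+2\sum_ip_ip_{i+1}\Big)\le\frac83\Big(\sum_ip_i\Big)^2=\frac83.
\]
Apply this to each conditional pmf of $(X,Y)$ given $U$. Since $H(X|Y)=H(Y|X)=1$,
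\begin{align*}
I(X;U|Y)+I(Y;U|X)+I(X;Y|U)&=2-3H(X,Y|U)+2H(X|U)+2H(Y|U)\\
&\ge2-\log(8/3)=\log(3/2).
\end{align*}

For the target, the choices $U=B$, $U=A$ and constant $U$ show that $\mathfrak T(A;B)$ contains $(k,0,0)$, $(0,k,0)$ and $(0,0,k)$. It is convex and closed under increasing coordinates, so it contains every nonnegative point whose coordinates sum to at least $k$. Hence it contains $c\,\mathfrak T(X;Y)$ for $c=k/\log(3/2)$.

\end{document}
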